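# A Short Proof of the Constraint Violation Bound for Over-the-Air Primal-Dual Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**—Mitsiou, Bouzinis, Diamantoulakis, Schober, and Karagiannidis bounded the expected constraint violation of a distributed primal-dual method whose uplink uses over-the-air computing (DPD-AirComp). We give a short, self-contained proof of a sharper bound, for convex problems with a Slater point and almost surely bounded iterates, messages, and subgradients. The proof sums a single projection inequality. It needs no saddle point, and it never squares the error caused by silent devices. The original bound follows whenever the root-mean-square norm of the initial multiplier vector is at most $\sqrt3$ times the clipping level. Examples show that the original bound fails if the initialization is unrestricted, or if its radius bounds the iterates only in the mean. We also show that, when the clipping level tends to infinity and the messages stay bounded, asymptotic feasibility follows on every sample path from the dual update alone.

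**Index Terms**—Over-the-air computing, primal-dual subgradient method, constraint violation, partial participation.

## I. Introduction

Over-the-air computing (AirComp) lets a base station (BS) receive the sum of many messages in one simultaneous transmission. This suits primal-dual optimization, where the BS needs only a weighted sum of the devices' constraint subgradients. However, the received sum is noisy, and it omits the devices that cannot invert their channels. The main theorem of Mitsiou *et al.* [1, Theorem 1] bounds the constraint violation under these two impairments. This paper gives a simpler proof.

### A. Related Works

The proof in [1] derives separate primal and dual recursions. A third lemma averages the dual iterates and applies the saddle-point theorem. The remaining steps are referred to the proof of Proposition 5.1(a) of Nedić and Ozdaglar [2].

Our ingredients have precedents. In [3], stochastic saddle-point methods were analyzed through one joint primal-dual distance. In [4, Lemma 3.2], a feasibility bound was obtained from a Karush–Kuhn–Tucker (KKT) point and a test multiplier that depends on the output. These two works are the closest to ours in method. Pairing a gradient error with the new iterate is familiar from inexact proximal methods [5]. Restoring feasibility by moving towards a Slater point is a classical device for exact penalties and error bounds [6], [7]. Finally, Slater points were used to bound multipliers in [8, Lemma 1], and multipliers to bound accumulated violations in [9, Lemma 5].

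### B. Motivation and Contributions

Two things lengthen the analysis of DPD-AirComp. The first is duality theory, which enters through the saddle point in [1], [2] and through the KKT point in [4]. The second is the usual expansion of a subgradient step, which squares the sum of the missing messages. This produces the second moment of the number of silent devices, whereas the bound of [1] involves only its mean. We avoid both. Our contributions are as follows.

- Under the Slater condition and almost sure boundedness assumptions, we bound the constraint violation using only convexity and the defining inequality of a projection. Participation may be arbitrary, and two error terms of [1] disappear.
- We recover [1, Theorem 1] under condition (9) on the initial multipliers, which includes starting from zero. Neither this condition nor the almost sure form of the radius assumption is stated in [1]. We show that the statement in [1] is false if either is omitted.
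- For clipping levels that tend to infinity and uniformly bounded messages, we prove asymptotic feasibility by a scalar induction. Together with the first result, this gives [1, Corollary 1] with a rate.

### C. Notation

We write $\|\cdot\|$ for the Euclidean norm and $[\cdot]^+$ for the componentwise positive part. The projection $\boldsymbol p=\mathcal P_{\mathcal S}[\boldsymbol w]$ onto a closed convex set $\mathcal S$ satisfies $\langle \boldsymbol w-\boldsymbol p,\boldsymbol z-\boldsymbol p\rangle\le0$ for all $\boldsymbol z\in\mathcal S$, that is,

$$\|\boldsymbol p-\boldsymbol z\|^2\le\langle \boldsymbol w-\boldsymbol z,\boldsymbol p-\boldsymbol z\rangle. \tag{1}$$

All references to [1] concern its arXiv version.

## II. Problem Statement and AirComp Model

### A. Constrained Optimization Problem

A BS and devices $i\in\mathcal N=\{1,\dots,N\}$ solve

$$\min_{\boldsymbol x\in\mathcal X} f_0(\boldsymbol x)\quad\text{s.t.}\quad f_i(\boldsymbol x)\le0,\ \ i\in\mathcal N, \tag{2}$$

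where $\mathcal X\subset\mathbb R^D$ is compact and convex, and $f_0,\dots,f_N:\mathbb R^D\to\mathbb R$ are convex with measurable subgradient selections $\boldsymbol g_0,\dots,\boldsymbol g_N$. Let $\boldsymbol x^*$ be a solution, with value $f_0^*$. With $\boldsymbol F=(f_1,\dots,f_N)$, the constraint violation is

$$V(\boldsymbol x)=\big\|[\boldsymbol F(\boldsymbol x)]^+\big\|.$$

As in [1], we fix a Slater point $\bar{\boldsymbol x}\in\mathcal X$ and a number $\tilde q\le f_0^*$, such as any value of the dual function. We set

$$\gamma=\min_{i\in\mathcal N}\{-f_i(\bar{\boldsymbol x})\}>0,\qquad \zeta=\frac{f_0(\bar{\boldsymbol x})-\tilde q}{\gamma}\ge0 .$$

### B. Over-the-Air Iteration

In round $k$, device $i$ forms the message $\boldsymbol s_i^k=\lambda_i^k\boldsymbol g_i(\boldsymbol x^k)$, and the devices in a random set $\mathcal A^k\subseteq\mathcal N$ transmit. The updates are

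$$\boldsymbol x^{k+1}=\mathcal P_{\mathcal X}\Big[\boldsymbol x^k-a_k\Big(\boldsymbol g_0(\boldsymbol x^k)+\sum_{i\in\mathcal A^k}\boldsymbol s_i^k+\sqrt\beta\,\boldsymbol n^k\Big)\Big], \tag{3}$$

$$\boldsymbol\lambda^{k+1}=\mathcal P_{\mathcal D_k}\big[\boldsymbol\lambda^k+a_k\boldsymbol F(\boldsymbol x^k)\big],\qquad \mathcal D_k=[0,\zeta+r_k]^N. \tag{4}$$

Here $\beta>0$ is the preprocessing scalar, the numbers $r_k>0$ are deterministic, and $(\boldsymbol x^0,\boldsymbol\lambda^0)\in\mathcal X\times\mathcal D_0$ may be random. We call $\zeta+r_k$ the clipping level. The noise satisfies $\mathbb E[\boldsymbol n^k\mid\boldsymbol x^k,\boldsymbol\lambda^k]=\boldsymbol 0$ and $\mathbb E\|\boldsymbol n^k\|^2\le\sigma^2$.

In [1], a device with channel $h_i^k$ and peak power $P_{\max}$ transmits exactly when $\|\boldsymbol s_i^k\|^2\le\beta P_{\max}|h_i^k|^2$. Our proofs hold for any participation rule.

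The step sizes $a_k\in(0,1)$ are deterministic, with $\sum_k a_k=\infty$ and $S=\sum_k a_k^2<\infty$. The output after $k\ge1$ rounds is

$$\hat{\boldsymbol x}^k=\frac1{Z_k}\sum_{j=0}^{k-1}a_j\boldsymbol x^j,\qquad Z_k=\sum_{j=0}^{k-1}a_j .$$

## III. Convergence Analysis

Let $\boldsymbol{\mathcal L}_x^k=\boldsymbol g_0(\boldsymbol x^k)+\sum_{i\in\mathcal N}\boldsymbol s_i^k$ be the error-free primal subgradient. Let $m_k=N-\mathbb E|\mathcal A^k|$ be the mean number of silent devices, written $N-\bar A_k(\beta)$ in [1].

**Assumption 1.** There are constants $G,L>0$ such that, almost surely, $\|\boldsymbol s_i^k\|\le G$, $\|\boldsymbol{\mathcal L}_x^k\|\le L$, and $\|\boldsymbol F(\boldsymbol x^k)\|\le L$ for all $i$ and $k$.

**Assumption 2.** There is a constant $R>0$ such that, almost surely, $\|\boldsymbol x^k-\boldsymbol x^*\|\le R$ for all $k$.

Such an $R$ exists because $\mathcal X$ is compact. In [1], Assumption 2 is written with an expectation, but the proof of Lemma 1a there applies it pathwise, as we do.

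For constant $r_k=r$, the bound of [1, Theorem 1] reads

$$\mathbb E\,V(\hat{\boldsymbol x}^k)\le\frac{C_k+2(\zeta+r)^2}{rZ_k}, \tag{5}$$

where

$$C_k=RG\sum_{j=0}^{k-1}m_ja_j+\sum_{j=0}^{k-1}\Big(\beta\sigma^2+\tfrac32L^2+2LGm_j+L^2m_j^2\Big)a_j^2+\mathbb E\|\boldsymbol x^0-\boldsymbol x^*\|^2. \tag{6}$$

Our bound uses instead

$$B_k=RG\sum_{j=0}^{k-1}m_ja_j+\Big(\tfrac12\beta\sigma^2+L^2\Big)\sum_{j=0}^{k-1}a_j^2+\tfrac12\mathbb E\|\boldsymbol x^0-\boldsymbol x^*\|^2+\tfrac12\mathbb E\|\boldsymbol\lambda^0\|^2. \tag{7}$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $r_j\ge r>0$ for all $j$. Then, for every $k\ge1$,*

$$\mathbb E\,V(\hat{\boldsymbol x}^k)\le\frac{B_k+\frac12(\zeta+r)^2}{rZ_k}. \tag{8}$$

*In particular, (5) holds whenever*

$$\mathbb E\|\boldsymbol\lambda^0\|^2\le3(\zeta+r)^2. \tag{9}$$

*Proof:* The proof is given in Appendix A.

The next result is deterministic and does not use the primal update.

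**Theorem 2.** *Let $(\boldsymbol x^k)$ be any sequence in $\mathcal X$, and let $(\boldsymbol\lambda^k)$ follow (4) with $r_k\to\infty$. Suppose that, for a device $i$ and some $G,L>0$, we have $\|\boldsymbol s_i^k\|\le G$ and $f_i(\boldsymbol x^k)\le L$ for all $k$. Put*

$$\Delta=\max_{\boldsymbol x\in\mathcal X}\|\boldsymbol x-\bar{\boldsymbol x}\|,\qquad \Lambda=\max\{\zeta+r_0,\ G\Delta/\gamma+L\},$$

*and choose $k_0\ge1$ with $\zeta+r_j\ge\Lambda$ for all $j\ge k_0$. Then, for every $k\ge1$,*

$$f_i(\hat{\boldsymbol x}^k)\le\frac{\Lambda+LZ_{k_0}}{Z_k}. \tag{10}$$

*Proof:* The proof is given in Appendix B.

**Corollary 1.** *Let Assumptions 1 and 2 hold. Take any $r_0>0$ and, for $k\ge1$, the schedule of [1, Corollary 1],*

$$r_k=\tfrac12\Big(\zeta+\sqrt{2\zeta^2+C_k}\Big).$$

*Then $\mathbb E\,V(\hat{\boldsymbol x}^k)=O(1/Z_k)$, which tends to zero.*

*Proof:* The sequence $C_k$ is positive and nondecreasing. If it is unbounded, then $r_k\to\infty$, and Theorem 2 applies to every device with deterministic constants. If it is bounded, so is $B_k$, and Theorem 1 with $r=\min\{r_0,r_1\}$ gives the claim. ∎

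**Remark 1.** For constant $r$ and arbitrary $\boldsymbol\lambda^0\in\mathcal D_0$, we have $\|\boldsymbol\lambda^0\|^2\le N(\zeta+r)^2$. Hence, even without (9), the bound (5) holds with $2(\zeta+r)^2$ replaced by $\frac{N+1}{2}(\zeta+r)^2$.

**Remark 2.** Under the hypotheses of Theorem 1, its proof also bounds the optimality gap. Inequality (14), and inequality (13) with $\boldsymbol\mu=\boldsymbol0$, give

$$-\zeta\,\mathbb E\,V(\hat{\boldsymbol x}^k)\le\mathbb E\big[f_0(\hat{\boldsymbol x}^k)-f_0^*\big]\le B_k/Z_k .$$

The lower bound is [1, Theorem 3]. The upper bound has the same nonvanishing term as [1, Theorem 2], and implies that theorem when $RG\ge1$.

**Remark 3.** For bounded $r_k$, Assumption 1 follows from compactness. For $r_k\to\infty$ it is a real restriction, especially under Gaussian noise. In Theorem 2, however, $G$ may depend on the sample path. Thus, if $r_k\to\infty$ and $\sup_{i,k}\|\boldsymbol s_i^k\|<\infty$ almost surely, then $V(\hat{\boldsymbol x}^k)\to0$ almost surely. Since $V$ is bounded on $\mathcal X$, the convergence also holds in the mean.

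## IV. Role of the Hypotheses in Three Examples

The following examples are not needed for the proofs. They use $\mathcal X=[-1,1]$, $f_1(x)=x$, $\bar x=-1$, $x^*=0$, $\tilde q=0$, no noise, and the participation rule of [1].

### A. Condition (9) Cannot Be Omitted From (5)

Let $f_0=0$, so that $\zeta=0$, and let $r=1$. Fix $k$ with $Z_k>3+6S$ and an integer $n\ge12Z_k$. Add $n$ devices with $f_i(x)=-2(x+2)/n$, and let the channels be strong enough for all devices to transmit. Assumptions 1 and 2 hold with $R=G=1$ and $L=2$.

Start from $x^0=1$, with all multipliers equal to one. By induction, for $j\le k$,

$$x^j=1,\qquad \lambda_1^j=1,\qquad \lambda_i^j=1-6Z_j/n\ge\tfrac12\quad(i\ge2),$$

because the primal subgradient $1-2\lambda_2^j$ is nonpositive. Hence $V(\hat x^k)=1$, while the right-hand side of (5) is at most $(3+6S)/Z_k<1$.

### B. A Radius Bound in the Mean Is Insufficient

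Let $N=1$, $f_0=0$, $r=G=1$, and $L=2$. Let $\beta P_{\max}|h_1^j|^2=\frac12$ in the first $k$ rounds. During these rounds, the state $(x,\lambda)=(1,1)$ is stationary and its device is silent. The state $(0,0)$ is always stationary, and its device participates.

Start from each state with probability $\frac12$. Then $\mathbb E|x^j-x^*|\le\frac12$ for all $j$, $m_j=\frac12$ for $j<k$, and $\mathbb E\,V(\hat x^k)=\frac12$. With $R=\frac12$, the right-hand side of (5) is at most $\frac14+(\frac52+9S)/Z_k$. So (5) fails for large $k$, although (9) holds.

### C. Growing Clipping Levels Do Not Ensure Feasibility

Let $N=1$, $f_0(x)=-2x$, and $\beta P_{\max}|h_1^k|^2=1$ for all $k$. Start from $(x^0,\lambda^0)=(1,0)$. The device transmits exactly when $\lambda^k\le1$, so the received signal never outweighs the objective slope $-2$. Hence $x^k=1$ and $V(\hat x^k)=1$ for all $k\ge1$, whatever the sequence $r_k$. The message bound in Theorem 2 therefore cannot be dropped.

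## V. Conclusion

Under the Slater condition and almost sure boundedness, the constraint violation of DPD-AirComp is controlled by one projection inequality and convexity. This gives the main bound of [1], with fewer terms, under the initialization condition (9), and a corrected bound for every other initialization. With clipping levels tending to infinity and bounded messages, asymptotic feasibility follows from the dual update alone.

## Appendix A: Proof of Theorem 1

*1) One round.* Fix a sample path and any $\boldsymbol\mu\in[0,\zeta+r]^N$. Put $\boldsymbol z=(\boldsymbol x^*,\boldsymbol\mu)$, $\boldsymbol z^j=(\boldsymbol x^j,\boldsymbol\lambda^j)$, and

$$\boldsymbol u^j=\big(\boldsymbol{\mathcal L}_x^j+\sqrt\beta\,\boldsymbol n^j,\ -\boldsymbol F(\boldsymbol x^j)\big),\qquad \boldsymbol e^j=\Big(\sum_{i\notin\mathcal A^j}\boldsymbol s_i^j,\ \boldsymbol 0\Big).$$

By (3) and (4), $\boldsymbol z^{j+1}$ is the projection of $\boldsymbol z^j-a_j\boldsymbol u^j+a_j\boldsymbol e^j$ onto $\mathcal X\times\mathcal D_j$, which contains $\boldsymbol z$. Therefore, (1) gives

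$$\begin{aligned}\|\boldsymbol z^{j+1}-\boldsymbol z\|^2&\le\langle\boldsymbol z^j-\boldsymbol z-a_j\boldsymbol u^j,\ \boldsymbol z^{j+1}-\boldsymbol z\rangle+a_j\langle\boldsymbol e^j,\boldsymbol z^{j+1}-\boldsymbol z\rangle\\&\le\tfrac12\|\boldsymbol z^j-\boldsymbol z-a_j\boldsymbol u^j\|^2+\tfrac12\|\boldsymbol z^{j+1}-\boldsymbol z\|^2+a_jRG\,(N-|\mathcal A^j|).\end{aligned} \tag{11}$$

The last term uses $\|\boldsymbol s_i^j\|\le G$ and $\|\boldsymbol x^{j+1}-\boldsymbol x^*\|\le R$. The missing messages thus stay outside the square.

Let $\xi_j=\sqrt\beta\langle\boldsymbol n^j,\boldsymbol x^j-\boldsymbol x^*\rangle$. The subgradient inequalities, together with $\lambda_i^j\ge0\ge f_i(\boldsymbol x^*)$, give $\langle\boldsymbol{\mathcal L}_x^j,\boldsymbol x^j-\boldsymbol x^*\rangle\ge f_0(\boldsymbol x^j)-f_0^*+\langle\boldsymbol\lambda^j,\boldsymbol F(\boldsymbol x^j)\rangle$. Hence

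$$\langle\boldsymbol u^j,\boldsymbol z^j-\boldsymbol z\rangle\ge f_0(\boldsymbol x^j)-f_0^*+\langle\boldsymbol\mu,\boldsymbol F(\boldsymbol x^j)\rangle+\xi_j. \tag{12}$$

*2) Summation.* Expand $\|\boldsymbol z^j-\boldsymbol z-a_j\boldsymbol u^j\|^2$ in (11), insert (12), and sum over $j<k$. The squared distances telescope. The function $f_0+\langle\boldsymbol\mu,\boldsymbol F\rangle$ is convex, and $\|\boldsymbol\lambda^0-\boldsymbol\mu\|^2\le\|\boldsymbol\lambda^0\|^2+\|\boldsymbol\mu\|^2$ because both vectors are nonnegative. We obtain

$$Z_k\Big(f_0(\hat{\boldsymbol x}^k)-f_0^*+\langle\boldsymbol\mu,\boldsymbol F(\hat{\boldsymbol x}^k)\rangle\Big)\le\tfrac12\|\boldsymbol\mu\|^2+W_k, \tag{13}$$

where

$$W_k=\tfrac12\|\boldsymbol x^0-\boldsymbol x^*\|^2+\tfrac12\|\boldsymbol\lambda^0\|^2+\sum_{j=0}^{k-1}\Big(a_jRG\,(N-|\mathcal A^j|)+\tfrac12a_j^2\|\boldsymbol u^j\|^2-a_j\xi_j\Big)$$

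does not depend on $\boldsymbol\mu$. Since the noise is conditionally centered, $\mathbb E\,\xi_j=0$ and $\mathbb E\|\boldsymbol u^j\|^2\le2L^2+\beta\sigma^2$. Thus $\mathbb E\,W_k\le B_k$.

*3) Choice of $\boldsymbol\mu$.* Let $v=V(\hat{\boldsymbol x}^k)$. Since $f_i(\hat{\boldsymbol x}^k)\le v$ and $f_i(\bar{\boldsymbol x})\le-\gamma$ for all $i\in\mathcal N$, the point $(\gamma\hat{\boldsymbol x}^k+v\bar{\boldsymbol x})/(\gamma+v)$ is feasible for (2). Hence $(\gamma+v)f_0^*\le\gamma f_0(\hat{\boldsymbol x}^k)+vf_0(\bar{\boldsymbol x})$. As $\tilde q\le f_0^*$, this gives

$$f_0(\hat{\boldsymbol x}^k)-f_0^*\ge-\zeta v. \tag{14}$$

On the fixed sample path, (13) holds for every $\boldsymbol\mu\in[0,\zeta+r]^N$. Take $\boldsymbol\mu=(\zeta+r)[\boldsymbol F(\hat{\boldsymbol x}^k)]^+/v$, or $\boldsymbol\mu=\boldsymbol0$ if $v=0$. Then $\|\boldsymbol\mu\|\le\zeta+r$ and $\langle\boldsymbol\mu,\boldsymbol F(\hat{\boldsymbol x}^k)\rangle=(\zeta+r)v$. So (13) and (14) yield

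$$rZ_k\,v\le\tfrac12(\zeta+r)^2+W_k .$$

Taking expectations proves (8). Finally, $B_k\le C_k+\frac12\mathbb E\|\boldsymbol\lambda^0\|^2$ by (6) and (7), so (8) and (9) imply (5). ∎

## Appendix B: Proof of Theorem 2

Whenever $f_i(\boldsymbol x^j)>0$, the subgradient inequality gives

$$\gamma\lambda_i^j\le\lambda_i^j\big(f_i(\boldsymbol x^j)-f_i(\bar{\boldsymbol x})\big)\le\langle\boldsymbol s_i^j,\boldsymbol x^j-\bar{\boldsymbol x}\rangle\le G\Delta .$$

So the increment $a_jf_i(\boldsymbol x^j)$, which is at most $L$, is positive only when $\lambda_i^j\le G\Delta/\gamma$. By induction from $\lambda_i^0\le\Lambda$, both $\lambda_i^j$ and $\lambda_i^j+a_jf_i(\boldsymbol x^j)$ are at most $\Lambda$ for all $j$.

For $j\ge k_0$, the update (4) therefore never clips from above, and $a_jf_i(\boldsymbol x^j)\le\lambda_i^{j+1}-\lambda_i^j$. These increments telescope to at most $\Lambda$, while the rounds $j<k_0$ contribute at most $LZ_{k_0}$. By convexity,

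$$Z_kf_i(\hat{\boldsymbol x}^k)\le\sum_{j=0}^{k-1}a_jf_i(\boldsymbol x^j)\le\Lambda+LZ_{k_0}. \qquad ∎$$
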